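# Distributional Robustness of Output-Feedback $\mathcal H_2$ Synthesis: When One Controller Is Optimal for Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output-feedback $\mathcal H_2$ synthesis for a known discrete-time linear plant driven by i.i.d. disturbances with zero mean, finite variance, and otherwise unknown distribution. Controllers may be nonlinear and time-varying, and the cost is the long-run average, in the worst case over the initial distribution. Assuming detectability and the existence of a stabilizing LQ-optimal state-feedback gain, we determine exactly when a single controller is optimal for all such distributions. The criterion is a linear-algebraic condition on the disturbances that leave no trace in the measurement. It holds for every observable plant that has either no disturbance feedthrough to the measurement or no cross term in the cost. When it holds, one controller solves the distributionally robust problem for every ambiguity set of such distributions. When it fails, every Frobenius, Kullback–Leibler, and Wasserstein-2 ball around a nondegenerate Gaussian contains two distributions with identical stationary measurement statistics and no common optimal controller. We also show that, in general, the common controller cannot be linear time-invariant, and its convergence cannot be uniform over a Frobenius or Wasserstein-2 ball.

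## 1. Introduction

The distribution of the disturbances acting on a control system is rarely known. Distributionally robust (DR) synthesis responds by minimizing the worst cost over an ambiguity set. This normally sacrifices performance under the true distribution, and it makes the controller depend on the chosen set.

For state feedback, no sacrifice is needed. Sharifi Kolarijani, Mohajerin Esfahani, Keviczky, and Sharifi Kolarijani [1] prove that every stationary gain of the standard $\mathcal H_2$ problem is globally optimal, and that it stays optimal under every i.i.d. zero-mean disturbance with finite variance. They name the restriction to state feedback as a limitation. For dynamic output feedback, Zheng and Tang [2] have since shown that full-order linear quadratic Gaussian (LQG) control has no spurious local minima. The robustness property appears to be lost, since the Kalman gain depends on the covariance and the optimal filter for non-Gaussian noise is generally nonlinear. Accordingly, DR linear-quadratic designs are tailored to the ambiguity set [3, 4, 5], as are regret-based designs for a common unknown distribution [6].

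A controller can, however, learn. Self-tuning regulators, adaptive Kalman filters, and their finite-time successors compete with the best *linear* controller or predictor [7, 8, 9, 10]. Universal prediction competes with all nonlinear rules, but it requires the predicted quantity to be observed afterwards [11], or to be observed through a known channel [12]. With an unknown channel, universality can fail [13]. In output feedback, the state is never observed, the sensor noise is part of what is unknown, and the measurements need not even determine the covariance.

In this paper, we characterize the plants that admit a *universal* controller: one controller that, under every distribution, matches the best nonlinear controller designed for that distribution. We use the long-run average cost and work under Assumption 2.1, which allows unstable plants, singular control penalties, and singular noise. The **main contributions** are the following.

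- **An exact criterion.** A universal controller exists if and only if the costate identity used in [1] holds in the wake of every disturbance that is invisible to the sensors (Theorem 3.1). This can be tested by linear algebra. It holds for every observable plant with measurement $y=C_yx$ (Corollary 3.2).
- **A non-Gaussian obstruction.** Whenever the criterion fails, we construct two distributions, arbitrarily close to a given nondegenerate Gaussian, that generate the same stationary measurements but different optimal filters (Proposition 3.8). This occurs even in plants whose measurements determine the covariance (Example 3.3).
- **DR optimality for every ambiguity set.** A universal controller is minimax optimal without any convexity or Gaussian nominal (Corollary 4.1). We also determine when it can be linear time-invariant (LTI), and we show that uniform convergence rates are impossible in general (Propositions 4.2 and 4.3).

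Section 2 reduces synthesis to filtering. Section 3 proves the characterization, and Section 4 draws its consequences. Section 5 discusses limitations.

**Notations.** $\mathcal P$ is the set of distributions $\mathsf P$ on $\mathbb R^p$ with zero mean and finite covariance $\Sigma_{\mathsf P}$. We write $\|x\|_R^2=x^\top Rx$, $R^\dagger$ for the pseudoinverse, $M^*$ for the conjugate transpose, and $\mathbb T$ for the unit circle. The bracket $\langle\cdot,\cdot\rangle$ is the Frobenius inner product of matrices or the $\ell^2$ inner product of sequences. A *standard ball* is a set of the form
$$\{\mathsf P\in\mathcal P:\|\Sigma_{\mathsf P}-\Sigma_0\|_F\le\epsilon\},\quad\{\mathsf P\in\mathcal P:\mathrm{KL}(\mathsf P\,\|\,\mathcal N(0,\Sigma_0))\le\epsilon\},\quad\text{or}\quad\{\mathsf P\in\mathcal P:W_2(\mathsf P,\mathcal N(0,\Sigma_0))\le\epsilon\},$$
with $\Sigma_0\succ0$ and $\epsilon>0$. These are the Frobenius, KL, and W2 balls of [1, Sec. 4].

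## 2. Output-feedback $\mathcal H_2$ synthesis

In this section, we define the cost and express the suboptimality of a controller as a filtering error.

### 2.1. Generalized $\mathcal H_2$ cost

Consider the plant
$$x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad z_t=Cx_t+Du_t,\qquad y_t=C_yx_t+Fw_t,\tag{1}$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The $w_t$ are i.i.d. with distribution $\mathsf P\in\mathcal P$. They collect process and sensor noise, and their components may be dependent.

**Assumption 2.1 (Plant).** The pair $(A,C_y)$ is detectable. There is a gain $K$ such that $A_K=A+BK$ is Schur and
$$B^\top XA_K+D^\top C_K=0,\qquad\text{where}\quad C_K=C+DK,\quad X=A_K^\top XA_K+C_K^\top C_K.\tag{2}$$

This assumption is in force throughout. By [1, Lem. 2.1 and Thm. 2.3], its second part says that the state-feedback $\mathcal H_2$ problem with $E=I$ attains its infimum. It therefore holds under the regular LQR conditions.

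A *controller* $\pi$ is a sequence of Borel maps $u_t=\pi_t(y_0,\dots,y_t)$. An *initial state* is a square-integrable random vector $x_0$ independent of $(w_t)_{t\ge0}$. We call $\pi$ *stabilizing for* $\mathsf P$ if, for every initial state, all inputs are square-integrable and $\mathbb E\|x_T\|^2=o(T)$. In that case, we set
$$v(\pi,\mathsf P)=\sup_{x_0}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|z_t\|^2,$$
and otherwise $v(\pi,\mathsf P)=\infty$. The supremum plays the role of internal stability: it excludes cancellations that rely on knowing $x_0$. For an internally stabilizing LTI controller, $v$ is the covariance-weighted $\mathcal H_2$ cost, as in [1].

Let $v_\star(\mathsf P)=\inf_\pi v(\pi,\mathsf P)$. A controller is *optimal for* $\mathsf P$ if it attains this value, and *universal* if it is optimal for every $\mathsf P\in\mathcal P$.

### 2.2. Properties of the optimal solution

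Choose $L$ such that $A_L=A-LC_y$ is Schur and $C_yA_L^n=0$. A deadbeat observer gain for the observable part achieves this. Define
$$\hat x_{t+1}=A\hat x_t+Bu_t+L\eta_t,\qquad\eta_t=y_t-C_y\hat x_t,\qquad a_t=u_t-K\hat x_t,\qquad\hat x_0=0.$$
With $E_L=E-LF$, the error $e_t=x_t-\hat x_t$ satisfies
$$e_{t+1}=A_Le_t+E_Lw_t,\qquad\eta_t=C_ye_t+Fw_t.$$
Thus $\eta$ does not depend on the controller. By induction on $t$, choosing a controller is equivalent to choosing Borel maps $a_t=a_t(\eta_0,\dots,\eta_t)$. Put
$$R=D^\top D+B^\top XB,\qquad M=E^\top(X-XBR^\dagger B^\top X)E,$$
$$\xi_t=-R^\dagger\big[(B^\top XA+D^\top C)e_t+B^\top XEw_t\big].\tag{3}$$

Extend $w$ to negative times, and let $\bar e,\bar\eta,\bar\xi$ be the stationary versions of these processes. Then
$$\bar\eta_t=\sum_{k=0}^nG_kw_{t-k},\qquad\bar\xi_t=\sum_{k\ge0}H_kw_{t-k},$$
where $G_0=F$, $G_k=C_yA_L^{k-1}E_L$ for $k\ge1$, and $H_k$ decays exponentially. For every initial state, $\eta_t=\bar\eta_t$ when $t\ge n$. The optimal stationary filter is
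$$\hat\xi_t=\mathbb E_{\mathsf P}[\bar\xi_t\mid\bar\eta_t,\bar\eta_{t-1},\dots].$$

**Lemma 2.2 (Performance difference).** *For every $\mathsf P\in\mathcal P$,*
$$v_\star(\mathsf P)=\langle\Sigma_{\mathsf P},M\rangle+\mathbb E\|\bar\xi_0-\hat\xi_0\|_R^2.\tag{4}$$

*(i) If $x_0=\bar e_0$ and the inputs are square-integrable, then*
$$\mathbb E\Big[\sum_{t<T}\|z_t\|^2+\|x_T\|_X^2-\|x_0\|_X^2\Big]-Tv_\star(\mathsf P)=\sum_{t<T}\mathbb E\|a_t-\hat\xi_t\|_R^2.\tag{5}$$

*(ii) Suppose that, for every initial state, $a_t$ is square-integrable and $a_t-\hat\xi_t\to0$ in $L^2$. Then $\sup_t\mathbb E\|x_t\|^2<\infty$ and $\mathbb E\|z_t\|^2\to v_\star(\mathsf P)$. In particular, the controller is optimal for $\mathsf P$.*

*Proof.* We first prove (i) and (ii) with the right-hand side of (4), denoted $\tilde v$, in place of $v_\star(\mathsf P)$. Since $u_t-Kx_t=a_t-Ke_t$, and $RK=-(B^\top XA+D^\top C)$ by (2), completing the square gives
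$$\|z_t\|^2+\|x_{t+1}\|_X^2-\|x_t\|_X^2=\|a_t-\xi_t\|_R^2+w_t^\top Mw_t+2w_t^\top E^\top XA_Kx_t.\tag{6}$$
The last term has zero mean. If $x_0=\bar e_0$, then $(\eta,\xi)=(\bar\eta,\bar\xi)$, and $\bar\xi_t-\hat\xi_t$ is uncorrelated with $a_t-\hat\xi_t$. Summing (6) proves (i).

For (ii), write
$$x_{t+1}=A_Kx_t+B(a_t-Ke_t)+Ew_t,\qquad z_t=C_Kx_t+D(a_t-Ke_t).$$
Both $e_t-\bar e_t$ and $a_t-\hat\xi_t$ tend to zero in $L^2$, and $A_K$ is Schur. Hence $(x_t,z_t)$ approaches a stationary process in $L^2$. Taking expectations in (6) gives $\mathbb E\|z_t\|^2\to\tilde v$.

By (i), every stabilizing controller has cost at least $\tilde v$. By martingale convergence, $a_t=\mathbb E[\bar\xi_t\mid\bar\eta_n,\dots,\bar\eta_t]$ satisfies the hypothesis of (ii). Thus $v_\star(\mathsf P)=\tilde v$. ∎

This is the classical separation argument [18]. It leaves the question of whether $\hat\xi_t$ can be produced without knowing $\mathsf P$.

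## 3. Distributional robustness of output-feedback synthesis

In this section, we state the criterion and prove its sufficiency and necessity.

### 3.1. Silent disturbances

A finitely supported deterministic sequence $(w_t)_{t\in\mathbb Z}$ is *silent* if the response of (1) from rest, with $u\equiv0$, has $y\equiv0$. Along this response, define the residual
$$r_t=B^\top Xx_{t+1}+D^\top z_t.$$
It is half the gradient of $\|z_t\|^2+\|x_{t+1}\|_X^2$ with respect to $u_t$. The identity $r_t=0$ has the form of the costate identity in the proof of [1, Thm. 2.3].

Let $\mathcal W\subset\mathbb R^p$ be the subspace of values taken by silent disturbances. Number the Markov parameters $F,C_yE,C_yAE,\dots$ from zero. Let $d$ be the index of the first nonzero one, and let $d'\ge d$ be the index of the first one that does not vanish on $\mathcal W$. Either index is $\infty$ if no such parameter exists.

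**Condition (S).** *Every silent disturbance that vanishes after time $0$ has $r_t=0$ for all $t\ge d'$. Every silent disturbance supported at time $0$ alone has $r_t=0$ for all $t\ge d$.*

Informally, a fully informed controller would not react to a silent disturbance once it has ended and the measurement delay has passed. Appendix A.1 gives a finite test for (S).

**Theorem 3.1 (Existence of a universal controller).** *Under Assumption 2.1, the following are equivalent.*

*(a) A universal controller exists.*

*(b) For some standard ball, one controller is optimal for every distribution in that ball.*

*(c) Condition (S) holds.*

*If they hold, there is a universal controller with $\sup_t\mathbb E\|x_t\|^2<\infty$ and $\mathbb E\|z_t\|^2\to v_\star(\mathsf P)$ for every $\mathsf P\in\mathcal P$ and every initial state. If they fail, every standard ball contains $\mathsf P_0,\mathsf P_1$ such that*
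$$\inf_\pi\ \max_{\tau\in\{0,1\}}\big[v(\pi,\mathsf P_\tau)-v_\star(\mathsf P_\tau)\big]>0.\tag{7}$$

*Proof.* Clearly (a) implies (b). Proposition 3.6 below and Lemma 2.2(ii) show that (c) implies (a), with the stated convergence.

Suppose that (S) fails, and fix a standard ball. Proposition 3.8 below gives $\mathsf P_0,\mathsf P_1$ in this ball under which $\bar\eta$ has the same law but the filters $\hat\xi^0,\hat\xi^1$ differ. For any controller, $a_t$ is the same function of $\eta$ under both distributions. Applying (5) to each gives
$$\sum_\tau\big[v(\pi,\mathsf P_\tau)-v_\star(\mathsf P_\tau)\big]\ge\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_\tau\mathbb E\|a_t-\hat\xi^\tau_t\|_R^2\ge\tfrac12\mathbb E\|\hat\xi^0_0-\hat\xi^1_0\|_R^2.$$
The right-hand side is positive because both filters take values in $\operatorname{range}(R)$. This proves (7), so (b) fails. ∎

**Corollary 3.2 (Observable plants).** *Under Assumption 2.1, a universal controller exists if $(A,C_y)$ is observable and either $F=0$ or $D^\top C=0$.*

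*Proof.* A silent disturbance that vanishes after time $0$ has $x_1=0$ by observability. Hence $r_t=0$ for $t\ge1$, and $r_0=D^\top Cx_0$. If $F=0$, then $d\ge1$, so $r_0$ is not constrained. ∎

The next example shows that (S) is not a question of identifying the covariance.

**Example 3.3 (Identifiable covariance, no universal controller).** Let
$$A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad B=0,\quad E=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad C=C_y=[\,1\ \ 1\,],\quad D=-1,\quad F=[\,1\ \ 0\,].$$
Assumption 2.1 holds with $K=C$ and $X=0$. The task is to estimate $w^{(2)}_{t-1}+w^{(2)}_{t-2}$ in the additive noise $w^{(1)}_t$. The autocovariances of $y$ at lags $0,1,2$ are $\Sigma_{11}+2\Sigma_{22}$, $\Sigma_{12}+\Sigma_{22}$, and $\Sigma_{12}$, so the measurements distinguish all zero-mean Gaussian distributions. However, the disturbance $w_{-2}=(0,1)$, $w_{-1}=w_0=(-1,0)$ is silent, with $d'=0$ and $r_0=-1$. Thus no universal controller exists.

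**Sequence notation.** We identify $c\in\ell^2(\mathbb Z;\mathbb R^p)$ with $c(s)=\sum_kc_ks^k$, and write $w[c]=\sum_kc_k^\top w_{-k}$. Let $g_i$ be the columns of $g(s)=\sum_kG_k^\top s^k$, and $h_i$ the columns of $\sum_kH_k^\top s^k$. Then
$$\bar\eta_{t,i}=w[s^{-t}g_i],\qquad\bar\xi_{0,i}=w[h_i].$$
Let $\mathcal G$ be the closed span of all $s^jg_i$ with $j\in\mathbb Z$, and $\mathcal G_+$ the closed span of those with $j\ge0$. They represent all measurements and past measurements, respectively.

With $u\equiv0$, the map from $y$ to $\eta$ is causal with identity feedthrough. Hence $d$ and $d'$ can equally be computed from the $G_k$, and every $c\in\mathcal G_+$ satisfies
$$c_k=0\ \text{ for }k<d,\qquad c_k\perp\mathcal W\ \text{ for }k<d'.\tag{8}$$
For the same reason, the set $\mathcal Z$ of finitely supported elements of $\mathcal G^\perp$ consists of the time reversals of silent disturbances.

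Call $\nu\in\mathcal Z$ *testing* if it is supported on $k\ge d'$, or at a single index $k\ge d$. Along a silent disturbance we have $e=x$, so $\xi_t=-R^\dagger r_t$, and $r_t\in\operatorname{range}(R)$. Therefore
$$\text{(S)}\iff\langle h_i,\nu\rangle=0\ \text{ for all }i\text{ and all testing }\nu.\tag{9}$$

**Lemma 3.4 (Finite approximation).** *Every $\nu\in\mathcal G^\perp$ is an $\ell^2$ limit of elements of $\mathcal Z$. If $\nu$ is supported on $k\ge k_0$, these can be chosen with support on $k\ge k_0$. In particular, $bs^k\in\mathcal G$ for every $b\perp\mathcal W$ and every $k$.*

*Proof.* The condition $\nu\in\mathcal G^\perp$ reads $s^ng(1/s)^\top\nu(s)=0$ almost everywhere on $\mathbb T$. The Smith form of this polynomial matrix provides a unimodular $V(s)$ such that the condition is equivalent to the vanishing of certain entries of $V\nu$. Truncate the series of $V\nu$ and multiply by the polynomial matrix $V^{-1}$. For the last claim, every element of $\mathcal G^\perp$ now has all its values in $\mathcal W$. ∎

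### 3.2. Construction of a universal controller

Call a functional $\theta:\mathcal P\to\mathbb C$ *estimable* if, for all $b,\varepsilon>0$, there is a Borel function $\hat\theta$ of finitely many of $\bar\eta_n,\bar\eta_{n+1},\dots$ such that
$$\mathbb E_{\mathsf P}|\hat\theta-\theta(\mathsf P)|\le\varepsilon\qquad\text{for all }\mathsf P\in\mathcal P_b:=\{\mathsf P\in\mathcal P:\operatorname{tr}\Sigma_{\mathsf P}\le b\}.$$
Estimability is preserved by linear combinations, conjugation, and limits that are uniform on each $\mathcal P_b$. By clipping the estimates, it is also preserved by products of functionals bounded on each $\mathcal P_b$.

Windows of $\bar\eta$ more than $n$ steps apart are independent. Hence the mean of a function of a finite window is estimable by averaging, provided its variance is bounded on each $\mathcal P_b$.

**Lemma 3.5 (Estimable correlations).** *If (S) holds, then $\mathsf P\mapsto\mathbb E\big[w[h_i]e^{\mathrm iw[c]}\big]$ is estimable for every $i$ and every $c\in\mathcal G_+$.*

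*Proof.* For $h,c\in\ell^2$, let
$$\theta(c)=\mathbb Ee^{\mathrm iw[c]},\qquad\theta(h,c)=\mathbb E\big[w[h]e^{\mathrm iw[c]}\big].$$
On $\mathcal P_b$, we have $|\theta(c)-\theta(c')|\le\sqrt b\,\|c-c'\|$ and
$$|\theta(h,c)-\theta(h',c')|\le\sqrt b\,\|h-h'\|+b\,\|h\|\,\|c-c'\|.$$
Approximation by finite combinations of measurements shows that $\theta(c)$ and $\theta(h,c)$ are estimable for all $h,c\in\mathcal G$.

Fix $c\in\mathcal G_+$. The set $\mathcal H$ of those $h$ for which $\theta(h,c)$ is estimable is a closed subspace containing $\mathcal G$. It contains two further families.

First, it contains every $h$ supported on $k<d$. For such $h$, (8), independence, and the zero mean give $\theta(h,c)=0$.

Second, it contains $g_{i,l}s^k$ for every coefficient $g_{i,l}$ of every $g_i$, whenever $k<d'$. Indeed, independence and the zero mean give
$$\theta(g_{i,l}s^k,\,c)=\theta(s^{k-l}g_i,\ c_ks^k)\ \theta(c-c_ks^k).$$
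By (8) and Lemma 3.4, $c_ks^k\in\mathcal G$, so both factors are estimable.

Now let $\nu\perp\mathcal H$. Then $\nu\in\mathcal G^\perp$, $\nu_k=0$ for $k<d$, and $\nu_ks^k\in\mathcal Z$ for $k<d'$. What remains after removing these impulses lies in $\mathcal G^\perp$ and is supported on $k\ge d'$. By Lemma 3.4, $\nu$ lies in the closed span of the testing sequences. Thus $h_i\perp\nu$ by (9), and $h_i\in\mathcal H$. ∎

**Proposition 3.6 (Universal filter).** *If (S) holds, there are bounded Borel maps $a_t(\eta_0,\dots,\eta_t)$ such that $a_t-\hat\xi_t\to0$ in $L^2$ for every $\mathsf P\in\mathcal P$ and every initial state.*

*Proof.* Enumerate as $f_1,f_2,\dots$ the $\mathbb R^m$-valued trigonometric polynomials in finitely many of $\bar\eta_0,\bar\eta_{-1},\dots$ with rational frequencies and coefficients. For every $\mathsf P$, they are dense among the square-integrable functions of these variables. This follows from uniqueness of Fourier transforms on each finite window and martingale convergence. Let $f_i(t)$ be $f_i$ evaluated on the window ending at time $t$.

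By Lemma 3.5, each functional
$$\theta_i(\mathsf P)=\mathbb E\|f_i\|^2-2\,\mathbb E[f_i^\top\bar\xi_0]=\|f_i-\hat\xi_0\|_{L^2}^2-\|\hat\xi_0\|_{L^2}^2$$
is estimable. For each $j$, choose estimates of $\theta_1,\dots,\theta_j$ with mean error at most $j^{-2}$ on $\mathcal P_j$. Let $I_j$ be the first index with the smallest estimate. Choose $t_1<t_2<\cdots$ so that, for $t\ge t_j$, the windows of $f_1(t),\dots,f_j(t)$ begin more than $n$ steps after the data used by $I_j$. Set $a_t=0$ for $t<t_1$, and
$$a_t=f_{I_j}(t)\qquad\text{for }t_j\le t<t_{j+1}.$$
These maps do not depend on $\mathsf P$. They use only times from $n$ onward, when $\eta=\bar\eta$.

Fix $\mathsf P$ and $\varepsilon>0$, put $\delta_i=\|f_i-\hat\xi_0\|_{L^2}$, and choose $i_0$ with $\delta_{i_0}\le\varepsilon$. For $j\ge\max(i_0,\operatorname{tr}\Sigma_{\mathsf P})$, the selection rule gives $\mathbb E\delta_{I_j}^2\le\varepsilon^2+2/j$. Since $I_j$ is independent of the current windows,
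$$\mathbb E\|a_t-f_{i_0}(t)\|^2\le\mathbb E(\delta_{I_j}+\delta_{i_0})^2\le4\varepsilon^2+4/j.$$
Hence $\limsup_t\|a_t-\hat\xi_t\|_{L^2}\le3\varepsilon$. ∎

Selection from a countable dense family is standard in universal prediction [11], and replacing an unobserved loss by an observable surrogate is the idea of [12]. Lemma 3.5 makes such a replacement possible without a known channel and without identifying $\mathsf P$.

### 3.3. Indistinguishable distributions

Assume now that (S) fails. By (9), fix a column $h=h_i$ and a testing $\nu$ with $\langle h,\nu\rangle\ne0$.

The law of $\bar\eta$ involves the characteristic function $\phi$ of $\mathsf P$ only through products $\prod_k\phi(c_k)$, with $c$ orthogonal to every silent sequence. We will concentrate $\phi$ near zero and near the values $\pm\omega_k$ of one such sequence $\omega$, and tilt it near $\omega_k$ in the direction $\nu_k$. The tilts cancel along $\omega$. The difficulty is that other such sequences may be assembled from the same values in a different order, and the tilts must cancel along all of them.

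Let $\rho$ be the generic rank of $g(s)$. Since $d<\infty$ and $\nu\ne0$, we have $0<\rho<p$. Let $U(s)$ be the left unimodular factor in the Smith form of $g$. Let $\Gamma(s)$ consist of the first $\rho$ columns of $U(s)$, and $N(s)$ of the last $p-\rho$ columns of $U(1/s)^{-\top}$. Then:

- A Laurent polynomial vector $\mu$ lies in $\mathcal Z$ if and only if $\Gamma(1/s)^\top\mu(s)=0$. The shifts of the columns of $N$ span $\mathcal Z$.
- For $s\in\mathbb T$, the ranges of $\Gamma(s)$ and $N(s)$ are orthogonal complements in $\mathbb C^p$, of dimensions $\rho$ and $p-\rho$.

Let $\mathcal C$ be the space of Laurent polynomial vectors $c$ with $N(1/s)^\top c(s)=0$. It is orthogonal to $\mathcal Z$ and contains all shifts of the $g_i$.

Factor the last invariant factor of $g$ into real polynomials as $q_0q$, where all roots of $q_0$, and no roots of $q$, lie on $\mathbb T$. The columns of $q_0q\Gamma$ lie in $\mathcal G_+$. So do those of $q\Gamma$: for $0<\varrho<1$, the function $1/q_0(\varrho s)$ has an absolutely convergent power series on $\mathbb T$, and $q_0(s)/q_0(\varrho s)\to1$ boundedly almost everywhere as $\varrho\uparrow1$.

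Let $\mathcal V_J\subset\mathcal C\cap\mathcal G_+$ be the span of those $s^j\gamma$ of degree at most $J$, where $j\ge0$ and $\gamma$ is a column of $g$ or $q\Gamma$. A *substitution* is a map
$$\Lambda c=\sum_{k=0}^Jc_k\,\lambda_k(s),$$
where the $\lambda_k$ are scalar Laurent polynomials with coefficients in $\{-1,0,1\}$.

**Lemma 3.7 (Rigidity).** *For all sufficiently large $J$, every substitution with $\Lambda\mathcal V_J\subset\mathcal C$ satisfies $\Lambda\nu\in\mathcal Z$.*

*Proof.* If $\nu=\nu_ks^k$, then $\Lambda\nu=\nu_k\lambda_k\in\mathcal Z$. We may therefore assume that $d'<\infty$ and that $\nu$ is supported on $k\ge d'$. Below, $\kappa,\kappa_1,\kappa_2$ depend only on the polynomial data fixed above, and $\mathsf S$ is the index shift $\mathsf S\lambda_j=\lambda_{j+1}$.

*Step 1: recurrences.* The coefficients of the columns of $N$ span $\mathcal W$. By the definition of $d'$, there are columns $N_l$ and $g_i$ for which
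$$f(\zeta,s)=\zeta^{-d'}N_l(1/s)^\top g_i(\zeta)$$
is polynomial in $\zeta$ and $f(0,s)\not\equiv0$. Also let $\Phi(\zeta,s)=q(\zeta)N(1/s)^\top\Gamma(\zeta)$. If $\kappa$ bounds the degrees of $g$ and $q\Gamma$, the hypothesis gives
$$f(\mathsf S,s)\lambda_j=0,\qquad\Phi(\mathsf S,s)\lambda_j=0,\qquad d'\le j\le J-\kappa.\tag{10}$$

*Step 2: dilation.* Apply to the coefficients of $f$ a $\mathbb Q$-linear functional with rational values that does not annihilate all of them, and clear denominators. Since the $\lambda_j$ have integer coefficients, this gives a nonzero $f_0\in\mathbb Z[\zeta,s^{\pm1}]$ satisfying the first recurrence in (10). Write $f_0=\sum_{v=1}^{v_0}\alpha_v\mu_v$ with distinct monomials $\mu_v$ and nonzero integers $\alpha_v$, and put $\alpha=\sum_v|\alpha_v|$.

For a prime $\varpi>\alpha$, we have $f_0(\zeta^\varpi,s^\varpi)\equiv f_0(\zeta,s)^\varpi\pmod\varpi$. Hence, for $d'\le j\le J-\varpi\kappa$, every coefficient of $f_0(\mathsf S^\varpi,s^\varpi)\lambda_j$ is divisible by $\varpi$. These coefficients have modulus at most $\alpha$, so they vanish. Iterating,
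$$f_0(\mathsf S^k,s^k)\lambda_j=0,\qquad d'\le j\le J-k\kappa,$$
whenever all prime factors of $k$ exceed $\alpha$.

Put $\beta=\alpha!$ and take $k=1+l\beta$ for $0\le l<v_0$. The resulting annihilators are $\sum_v\alpha_v\mu_v(\mu_v^\beta)^l$. Combining them with the coefficients of the polynomial $Y\mapsto\prod_{v\ge2}(Y-\mu_v^\beta)$ shows that
$$Q=\mu_1\prod_{v\ge2}(\mu_1^\beta-\mu_v^\beta)$$
annihilates $\lambda_j$ for $d'\le j\le J-\kappa_1$. For all but finitely many $s\in\mathbb T$, the polynomial $Q(\cdot,s)$ is nonzero and its nonzero roots lie on $\mathbb T$.

*Step 3: common roots.* Fix such an $s$ with $f(0,s)\ne0$. Let $\Delta_s(\zeta)$ be the greatest common divisor of $f(\cdot,s)$, $Q(\cdot,s)$, and the entries of $\Phi(\cdot,s)$. The cofactors in Bézout's identity have degrees bounded independently of $s$. Therefore
$$\Delta_s(\mathsf S)\lambda_j(s)=0,\qquad d'\le j\le J-\kappa_2.\tag{11}$$
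Every root $\zeta$ of $\Delta_s$ is nonzero, and hence lies on $\mathbb T$. Since $q(\zeta)\ne0$, it satisfies $N(s)^*\Gamma(\zeta)=0$, that is,
$$\operatorname{range}\Gamma(\zeta)=\operatorname{range}\Gamma(s).\tag{12}$$

We claim that the roots are simple for all but finitely many $s$. First, $\operatorname{range}\Gamma$ is not constant on $\mathbb T$. Otherwise all coefficients of $g$ would be orthogonal to all coefficients of $N$, giving $d'=\infty$.

At a multiple root, the derivative $\Gamma'(\zeta)$ has range inside that of $\Gamma(s)$, so $N(1/\zeta)^\top\Gamma'(\zeta)=0$ by (12). If this held identically in $\zeta$, then $\Gamma'$ would equal $\Gamma$ times a polynomial matrix. All derivatives of $\Gamma$ at $1$ would then have range inside that of $\Gamma(1)$, making the range constant. So only finitely many $\zeta$ can be multiple roots. For each of them, (12) holds for only finitely many $s$, again because the range is not constant. This proves the claim.

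*Step 4: conclusion.* For the remaining $s$, (11) gives $\lambda_j(s)=\sum_ib_i\zeta_i^j$ for $d'\le j\le J-\kappa_2$, where the $\zeta_i$ are the roots of $\Delta_s$. If $J\ge\kappa_2+\deg\nu$, then
$$(\Lambda\nu)(s)=\sum_ib_i\,\nu(\zeta_i).$$
Each $\nu(\zeta_i)$ is orthogonal to $\operatorname{range}\Gamma(\zeta_i)=\operatorname{range}\Gamma(s)$. Hence $\Gamma(1/s)^\top(\Lambda\nu)(s)$ vanishes at infinitely many points, and therefore identically. ∎

Step 2 is a finite-window version of an argument of Kari and Szabados [17], related to Tijdeman's dilation lemma for tilings [16]. Steps 3 and 4 convert it into the cancellation needed below.

**Proposition 3.8 (Indistinguishable pair).** *If (S) fails, every standard ball contains symmetric distributions $\mathsf P_0,\mathsf P_1$ under which $\bar\eta$ has the same law, while their filters $\hat\xi_0^0,\hat\xi_0^1$ differ with positive probability.*

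*Proof.* *Step 1: a generic sequence.* Take $J\ge\max(3n,\deg\nu)$ as in Lemma 3.7. For $d\le k<l\le J$, neither $\omega_k=\omega_l$ nor $\omega_k=-\omega_l$ holds on all of $\mathcal V_J$. To see this, take a column of $g$ whose first nonzero index is $d$. Shift it to start at $l$ if $l\le J-n$, to end at $k$ if $k\ge n$, and to start at $k$ in the remaining case. Such shifts also show that no $\omega_k$ with $d\le k\le J$ vanishes identically.

There are countably many substitutions, and a finite-dimensional real vector space is not a countable union of proper subspaces. We can thus choose $\omega\in\mathcal V_J$ such that the *letters* $0,\pm\omega_d,\dots,\pm\omega_J$ are distinct and, for every substitution,
$$\Lambda\omega\in\mathcal C\ \Longrightarrow\ \Lambda\mathcal V_J\subset\mathcal C.\tag{13}$$

Choose $\delta>0$ so that the balls of radius $\delta$ around the letters are disjoint. Suppose that every coefficient $c_l$ of some $c\in\mathcal C$ lies in one of these balls, and let $\tilde c_l$ be its center. Each coefficient of $N(1/s)^\top\tilde c(s)$ belongs to a fixed finite set and has size $O(\delta)$, uniformly in $c$. After decreasing $\delta$, we therefore always have $\tilde c\in\mathcal C$.

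*Step 2: the distributions.* Let $k_\delta$ be a nonzero, nonnegative, even Schwartz function whose Fourier transform is supported in the open $\delta$-ball. The square of the inverse transform of a smooth even bump will do. Convolve it with $(1+\|w\|^2)^{-p-1}$ and normalize. The resulting density is even and is bounded above and below by positive multiples of $(1+\|w\|^2)^{-p-1}$. It has finite variance, and its characteristic function $\phi$ is supported in the open $\delta$-ball.

Let $\chi$ be a real, even, smooth function supported in that ball, with $\chi(0)=1$. For $\tau\in\{0,1\}$, define
$$\phi_\tau(\vartheta)=\phi(\vartheta)+\varepsilon\sum_{k=d}^J\Big[\chi(\vartheta-\omega_k)e^{\tau\nu_k^\top\vartheta}+\chi(\vartheta+\omega_k)e^{-\tau\nu_k^\top\vartheta}\Big].$$
The added term is real, even, smooth, compactly supported, and zero at the origin. Its inverse transform is therefore a real even Schwartz function with integral zero. For small $\varepsilon>0$, each $\phi_\tau$ is thus the characteristic function of a symmetric $\mathsf P_\tau\in\mathcal P$. Write $\mathbb E_\tau$ for expectation under $\mathsf P_\tau$.

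*Step 3: equal measurement laws.* Let $c\in\mathcal C$, so that $\mathbb E_\tau e^{\mathrm iw[c]}=\prod_l\phi_\tau(c_l)$. If some $c_l$ lies outside all the balls, both products vanish. Otherwise $\tilde c=\Lambda\omega$, where $\lambda_k$ has coefficient $\pm1$ at each $l$ with $\tilde c_l=\pm\omega_k$, and $\lambda_k=0$ for $k<d$. By Step 1, (13), and Lemma 3.7, we have $\Lambda\nu\in\mathcal Z$. Consequently,
$$\prod_l\phi_1(c_l)=e^{\langle\Lambda\nu,c\rangle}\prod_l\phi_0(c_l)=\prod_l\phi_0(c_l).$$
Every finite linear combination of entries of $\bar\eta$ is such a $w[c]$. Hence the two laws of $\bar\eta$ coincide.

*Step 4: different filters.* For small real $\sigma$, each coefficient of $\omega+\sigma h$ lies in the same ball as the corresponding coefficient of $\omega$. Since $\langle\nu,\omega\rangle=0$,
$$\mathbb E_1e^{\mathrm iw[\omega+\sigma h]}=e^{\sigma\langle\nu,h\rangle}\,\mathbb E_0e^{\mathrm iw[\omega+\sigma h]}.$$
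Differentiating at $\sigma=0$ gives
$$\mathrm i\,\mathbb E_1\big[w[h]e^{\mathrm iw[\omega]}\big]-\mathrm i\,\mathbb E_0\big[w[h]e^{\mathrm iw[\omega]}\big]=\langle\nu,h\rangle\,\varepsilon^{J-d+1}\ne0.\tag{14}$$
Because $\omega\in\mathcal G_+$, the variable $w[\omega]$ is the same function of $\bar\eta_0,\bar\eta_{-1},\dots$ under both distributions. If the two filters agreed, conditioning on these measurements would make the left-hand side of (14) zero.

*Step 5: moving into the ball.* Replace $\mathsf P_\tau$ by the distribution of $\varsigma w+w'$, where $\varsigma>0$, and $w\sim\mathsf P_\tau$ and $w'\sim\mathcal N(0,\Sigma_0)$ are independent. This rescales the argument of $\phi_\tau$ and multiplies it by a common positive factor. Steps 3 and 4 persist, with $\omega/\varsigma$ in place of $\omega$ and a nonzero right-hand side in (14).

As $\varsigma\to0$, the covariance tends to $\Sigma_0$ and the W2 distance to $\mathcal N(0,\Sigma_0)$ tends to zero. By convexity, the KL divergence is at most $\frac12\varsigma^2\,\mathbb E\|w\|^2_{\Sigma_0^{-1}}$. Hence both distributions lie in the given ball for small $\varsigma$. ∎

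That zeros of characteristic functions can destroy identifiability is classical [15, Sec. XV.2a], and identification results such as [14] exclude them. Proposition 3.8 shows that this phenomenon obstructs optimal control in every plant violating (S).

## 4. Consequences for specific ambiguity sets

In this section, we derive DR optimality and worst-case certificates. We then show that, in general, a universal controller cannot be LTI or converge uniformly.

### 4.1. DR optimality of a universal controller

**Corollary 4.1 (One controller for all ambiguity sets).** *Let Assumption 2.1 and (S) hold, and let $\pi^\circ$ be universal. For every nonempty $\mathcal D\subset\mathcal P$,*
$$\sup_{\mathsf P\in\mathcal D}v(\pi^\circ,\mathsf P)=\inf_\pi\sup_{\mathsf P\in\mathcal D}v(\pi,\mathsf P)=\sup_{\mathsf P\in\mathcal D}\inf_\pi v(\pi,\mathsf P).$$
*For a standard ball, this value is the supremum of the LQG costs $v_\star(\mathcal N(0,\Sigma))$ over the Gaussians in the ball.*

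*Proof.* The first and third quantities agree by universality, and the second lies between them. By (4), $v_\star(\mathsf P)\le v_\star(\mathcal N(0,\Sigma_{\mathsf P}))$, since the best linear filter has the same error under both distributions and is optimal for the Gaussian. A standard ball containing $\mathsf P$ also contains $\mathcal N(0,\Sigma_{\mathsf P})$. This is immediate for the Frobenius ball. It follows from the maximum-entropy property of Gaussians for the KL ball, and from Gelbrich's inequality [19] for the W2 ball. ∎

Thus $\pi^\circ$ has the same long-run worst-case certificate as any minimax design. It is strictly better under every distribution for which that design is not optimal.

### 4.2. Linear controllers and finite horizons

Assume $d<\infty$, and let $\xi^d_t=\sum_{k\ge d}H_kw_{t-k}$. Later disturbances are independent of the measurements up to time $t$, so $\hat\xi_t=\mathbb E[\xi^d_t\mid\bar\eta_t,\bar\eta_{t-1},\dots]$.

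**Proposition 4.2 (LTI universal controllers).** *An internally stabilizing LTI universal controller exists if and only if*
$$\Psi(s)\sum_kG_ks^k=\sum_{k\ge d}H_ks^k\tag{15}$$
*has a real rational solution $\Psi$ without poles in the closed unit disk.*

*Proof.* By the Youla parametrization [20], these controllers are the maps $a=\Psi\eta$ with $\Psi$ as stated and $s$ the delay operator. If (15) holds, then $\Psi\bar\eta=\xi^d=\hat\xi$ for every $\mathsf P$, and Lemma 2.2(ii) applies.

Conversely, Lemma A.1 provides a distribution with nonsingular covariance for which $\hat\xi=\xi^d$. By (5), optimality for it forces $R(\Psi\bar\eta-\xi^d)=0$. Then $R^\dagger R\Psi$ solves (15). ∎

**Proposition 4.3 (No uniform rate).** *Let $\mathcal D$ be a standard Frobenius or W2 ball, and let $\Delta=\mathbb E\|\xi^d_0-\hat\xi_0\|_R^2$, computed under $\mathcal N(0,\Sigma_0)$. For every controller and every $T$, with $x_0=\bar e_0$, the excess cost in (5) satisfies*
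$$\sup_{\mathsf P\in\mathcal D}\ \sum_{t<T}\mathbb E_{\mathsf P}\|a_t-\hat\xi_t\|_R^2\ \ge\ T\Delta.$$

*Proof.* Draw $b_1,\dots,b_j$ independently from $\mathcal N(0,\Sigma_0)$, and let $\mathsf Q_j$ be uniform on $\{\pm b_i\}$. Then $\mathsf Q_j\in\mathcal D$ with probability tending to one. By Lemma A.1, almost every draw gives $\hat\xi=\xi^d$.

Fix $k_0\ge n$. Let $Z^2$ be $\sum_{t<T}\|a_t-\xi^d_t\|_R^2$ with $\xi^d$ truncated at lag $k_0$. It is a fixed Borel function of $w_{-k_0},\dots,w_{T-1}$. With probability tending to one, these disturbances use distinct indices $i$. Given that event, and averaging over the draw, they are i.i.d. Gaussian. Hence
$$\liminf_{j\to\infty}\mathbb E\big[Z^2\,\mathbf 1\{\mathsf Q_j\in\mathcal D\}\big]\ge\mathbb E_{\mathcal N(0,\Sigma_0)}Z^2.$$
As $k_0\to\infty$, the truncation error tends to zero in $L^2$, uniformly in $j$, because $\mathbb E\Sigma_{\mathsf Q_j}=\Sigma_0$. Finally, under the Gaussian, $\mathbb E\|a_t-\xi^d_t\|_R^2\ge\Delta$ for each $t$. ∎

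For instance, take $x_{t+1}=x_t+u_t+w^{(1)}_t$, $y_t=x_t+w^{(2)}_t$, and $z_t=(x_t,u_t)$. Corollary 3.2 gives a universal controller. Here $d=0$, and $\bar\xi_0$ depends on $w^{(1)}_0$, whereas $\bar\eta_0$ involves $w_0$ only through $w^{(2)}_0$. Hence (15) has no solution and $\Delta>0$.

## 5. Final Remarks

We have shown that, under Assumption 2.1, the distributional robustness established in [1] extends to output feedback exactly when (S) holds, provided that the controller may adapt. We close with three limitations.

**Transient performance.** The optimality is asymptotic, and our construction is not meant to be efficient. By Proposition 4.3, minimax designs such as [3] keep their role at a fixed horizon.

**Other uncertainty models.** The plant is known, and all disturbances share one distribution. The necessity proof allows the components of $w_t$ to be dependent. If they are known to be independent, (S) remains sufficient but need not be necessary.

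**Restrictions on the controller.** The memory of our controller grows with time. Apart from Proposition 4.2, the results do not characterize universality within static, fixed-order, or decentralized classes.

## Appendix A. Auxiliary results

### A.1. A finite test for Condition (S)

Let $\mathcal O$ be the unobservable subspace of $(A,C_y)$, and let $\mathcal Y=\{(x,w):C_yx+Fw=0\}$. Starting from $\mathcal S_0=\{0\}$ and $\mathcal T_0=\mathcal O$, define
$$\mathcal S_{j+1}=\{Ax+Ew:(x,w)\in\mathcal Y,\ x\in\mathcal S_j\},$$
$$\mathcal T_{j+1}=\{x:(x,w)\in\mathcal Y\text{ and }Ax+Ew\in\mathcal T_j\text{ for some }w\}.$$
Both sequences increase and are constant from $j=n$ onward.

The pairs $(x_0,w_0)$ occurring along silent disturbances are those in $\mathcal Y$ with $x_0\in\mathcal S_n$ and $Ax_0+Ew_0\in\mathcal T_n$. This determines $\mathcal W$. For disturbances vanishing after time $0$, replace $\mathcal T_n$ by $\mathcal O$. For those supported at time $0$, also require $x_0=0$. In these last two cases, $r_t$ is linear in $(x_0,w_0)$ for $t\ge0$. By the Cayley–Hamilton theorem, it suffices to test the first $n+1$ values of $t$ in each part of (S).

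### A.2. Exactly decodable distributions

**Lemma A.1.** *Let $d<\infty$ and $j\ge1$. For Lebesgue-almost every $(b_1,\dots,b_j)$, the uniform distribution on $\{\pm b_1,\dots,\pm b_j\}$ has $\hat\xi_t=\xi^d_t$.*

*Proof.* Choose a finite combination $c$ of shifts of the $g_i$ with $n+1$ consecutive nonzero coefficients $c_k$. For almost every choice of the points, $G_d$ and each of these $c_k^\top$ are injective on $\{\pm b_i\}$.

Every time shift of $w[c]$ is a function of finitely many measurements. Whenever it attains its largest possible value, the corresponding $n+1$ consecutive disturbances are determined. Almost surely, this happens arbitrarily far in the past. From then on, $\bar\eta_{t+d}$ determines $G_dw_t$, and hence $w_t$, recursively. Thus the measurements up to time $t$ determine $w_{t-k}$ for every $k\ge d$. ∎
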